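\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\xbar}{{\overline{x}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\sr}[1]{{\rm sr}'[A,B](#1)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\sign}{sign}

\title{A short proof that subtransversality characterizes linear convergence of convex alternating projections, with application to the exact rate}
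\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Luke, Teboulle and Thao that alternating projections onto two intersecting closed convex sets converge linearly if and only if the sets are {\em subtransversal}. The local and the global version are both obtained, with the original constants and in any real Hilbert space. Necessity comes from a lower bound on the error: an iteration that starts slowly stays slow. The only tools are convexity and the basic inequality for projectors. A refinement of the argument lowers the constant of subtransversality implied by the rate $c$ from $1/(1-c)$ to the optimal value $1/\sqrt{1-c}$.
\end{abstract}

{\small \noindent {\bfseries 2010 Mathematics Subject Classification:} Primary 49J53, 65K10; Secondary 65K05, 90C25.

\noindent {\bfseries Keywords:} alternating projections, convex feasibility, linear convergence, metric subregularity, subtransversality.}

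\section{Introduction}

It has been known since the work of Bauschke and Borwein \cite{BauBor93,BauBor96} that linear regularity, also called subtransversality, makes alternating projections onto convex sets converge linearly. Can linear convergence occur without it? Luke, Teboulle and Thao \cite{LTT} studied this question at several levels of generality. Their results for set-valued mappings and for nonconvex sets \cite[Theorems 3.12, 4.12, 4.15 and 4.16]{LTT} assume a contraction within a bounded number of steps, and the triangle inequality converts this into an error bound. The hardest result, and the one we take as the main theorem, concerns convex sets. It says that R-linear convergence alone, with no control on when the decay sets in, is equivalent to subtransversality, both locally and globally \cite[Theorems 5.4 and 5.5]{LTT}. We give a simpler proof of this equivalence.

The only earlier proof we know is the original one, from which the result is quoted in \cite[Proposition 5]{KruLukTha17} and \cite[Remark 1]{ThaBuiCuoVer}. That proof shows that the step lengths are log-convex \cite[Lemma 5.1]{LTT}. With the general convergence theorem for alternating projections, this gives a dichotomy between termination in one step and no termination \cite[Theorem 5.2]{LTT}. The two cases are treated separately. In the second, an argument by contradiction turns the asymptotic rate into a contraction of every step, and the steps are then summed. Sufficiency is taken from \cite{HesLuk13}. None of these ingredients is needed below. We use instead that the step length, divided by the distance to a fixed common point of the sets, never increases. This inequality is also due to Luke, Teboulle and Thao \cite[Lemma 5.11]{LTT}, who apply it only after the main theorem, to a statement about Q-linear convergence. Our contribution is to show that it gives the main theorem directly, and that a sharpened form gives the exact rate.

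Section \ref{s:notation} fixes the terminology. Section \ref{s:general} recalls the one-line argument for general mappings and explains why it does not settle the convex case. The new proof is in Section \ref{s:convex} and is independent of Section \ref{s:general}. We derive the inequality just mentioned from an algebraic identity (Lemma \ref{l:gap}). It yields a lower bound (Proposition \ref{p:lower}) and an upper bound (Proposition \ref{p:upper}) for the error, and the local and global equivalences follow (Theorems \ref{t:local} and \ref{t:global}). Section \ref{s:exact} goes beyond \cite{LTT}: Corollary \ref{c:exact} shows that the best rate is determined by the constant of subtransversality.

All our estimates for alternating projections are taken relative to a common point of the sets, so they do not address the conjecture in \cite{LTT} on inconsistent feasibility.

\section{Notation and basic definitions}\label{s:notation}

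We work in a real Hilbert space $\Ebb$; in \cite{LTT} the space is Euclidean. The open ball of radius $\delta$ about $x$ is $\Ball_\delta(x)$, and $\Nbb=\{0,1,2,\dots\}$. The projector $P_D$ onto a nonempty closed convex set $D$ satisfies $\ip{x-P_Dx}{y-P_Dx}\le 0$ for all $y\in D$ (see \cite{BauCom11}), or equivalently
\begin{equation}\label{e:proj}
\norm{P_Dx-y}^2+\dist^2(x,D)\le\norm{x-y}^2\quad\forall x\in\Ebb,\ \forall y\in D.
\end{equation}

The sets $A,B\subset\Ebb$ are always closed and convex, with $C:=A\cap B\neq\emptyset$. An {\em alternating projections sequence} $(x_k)_{k\in\Nbb}$ is given by
\[
x_0\in A,\qquad b_k:=P_Bx_k,\qquad x_{k+1}:=P_Ab_k\quad\forall k\in\Nbb.
\]
The convention $x_0\in A$ is that of \cite{LTT}; any other starting point is mapped into $A$ by the first iteration. By \eqref{e:proj},
\begin{equation}\label{e:fejer}
\norm{x_{k+1}-p}\le\norm{b_k-p}\le\norm{x_k-p}\quad\forall p\in C,\ \forall k\in\Nbb.
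\end{equation}

\begin{defn}[R-linear convergence and linear monotonicity]
Let $c\in[0,1)$. A sequence $(x_k)_{k\in\Nbb}$ \emph{converges R-linearly} to $p$ with rate $c$ if, for some $\gamma>0$, we have $\norm{x_k-p}\le\gamma c^k$ for all $k$. It does so \emph{eventually} if this holds for all large $k$. It is \emph{linearly monotone} with respect to a set $S$ with constant $c$ if $\dist(x_{k+1},S)\le c\dist(x_k,S)$ for all $k$.
\end{defn}

The number $\gamma$ may depend on the sequence in an arbitrary way.

\begin{defn}[subtransversality]\label{d:sub}
The pair $\{A,B\}$ is \emph{subtransversal} at $\xbar\in C$ if there are $\kappa\ge0$ and a ball $U=\Ball_\delta(\xbar)$ such that
\begin{equation}\label{e:sub}
\dist(x,C)\le\kappa\dist(x,B)\quad\forall x\in A\cap U.
\end{equation}
The infimum of all such $\kappa$ is denoted $\sr{\xbar}$. The pair is \emph{globally subtransversal} with constant $\kappa$ if \eqref{e:sub} holds with $U=\Ebb$.
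\end{defn}

These are the constants in which \cite[Theorems 5.4 and 5.5]{LTT} are stated. Subtransversality is often defined by the symmetric condition $\dist(x,C)\le\kappa'\max\{\dist(x,A),\dist(x,B)\}$ for all $x\in U$. The two forms are equivalent \cite[Proposition 1]{KruLukTha17}: the symmetric one restricts to \eqref{e:sub}, and \eqref{e:sub} applied at $P_Ax\in A\cap U$ gives the symmetric one with $\kappa'=1+2\kappa$.

\section{General fixed point iterations}\label{s:general}

When the distance to the solution set contracts in a single step, an error bound is immediate. We record this for comparison. Neither the statement nor the proof is new; see also \cite[Proposition 3]{TrePenVerZul}.

\begin{propn}[contraction implies an error bound, Theorem 3.12 of \cite{LTT}]\label{p:general}
Let $T:\Ebb\rightrightarrows\Ebb$, let $S\subset\Ebb$ be nonempty and let $c\in[0,1)$. If a point $x$ satisfies $\dist(x^+,S)\le c\dist(x,S)$ for all $x^+\in Tx$, then
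\[
\dist(x,S)\le\frac{1}{1-c}\dist\bigl(0,(T-\Id)x\bigr).
\]
\end{propn}

\begin{proof}
For each $x^+\in Tx$ we have $\norm{x^+-x}\ge\dist(x,S)-\dist(x^+,S)\ge(1-c)\dist(x,S)$.
\end{proof}

With $S=\Fix T\cap\Lambda$ and $x$ ranging over a set $\Omega\subset\Lambda$, the conclusion is metric subregularity of $T-\Id$ on $\Omega$ for $0$ relative to $\Lambda$. The hypothesis cannot be weakened to R-linear convergence, even for firmly nonexpansive mappings.

\begin{eg}[R-linear convergence without a global error bound]
Let $Tx:=\sign(x)\max\{|x|-1,0\}$ on $\Rbb$; compare \cite[Section 2]{BauNolPha15}. Every iteration reaches the only fixed point $0$ in finitely many steps, so it converges R-linearly with every rate $c\in(0,1)$. However, $\dist(x,\Fix T)/|Tx-x|=|x|$ for $|x|\ge1$, which is unbounded.
\end{eg}

In this example the steps are at first tiny compared with the distance to the limit, and later they are not. We show next that convex alternating projections cannot behave in this way.

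\section{Convex alternating projections}\label{s:convex}

\subsection{Lower and upper bounds for the error}

The following inequality is \cite[Lemma 5.11]{LTT}, where it is proved by trigonometry. We obtain it from the familiar distance identity for inversion in a sphere.

\begin{lemma}[nonincreasing relative gap]\label{l:gap}
Let $p\in C$, $a\in A$ and $b:=P_Ba$. Then
\begin{equation}\label{e:gap}
\dist(b,A)\norm{a-p}\le\dist(a,B)\norm{b-p}.
\end{equation}
The same holds with $A$ and $B$ interchanged.
\end{lemma}

\begin{proof}
Translate so that $p=0$. We may assume $a\ne0$. By \eqref{e:proj}, $t:=\norm{b}/\norm{a}\le1$, so $t^2a\in A$ by convexity. Since $\norm{b}^2=t^2\norm{a}^2$,
\[
\dist^2(b,A)\le\norm{b-t^2a}^2=t^2\norm{a}^2-2t^2\ip{a}{b}+t^2\norm{b}^2=t^2\dist^2(a,B).\qedhere
\]
\end{proof}

The next proposition contains the necessity part of both main theorems.

\begin{propn}[a slow start stays slow]\label{p:lower}
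Let $(x_k)_{k\in\Nbb}$ be an alternating projections sequence, let $p\in C$ with $p\neq x_0$, and put $r:=\dist(x_0,B)/\norm{x_0-p}\in[0,1]$. Then
\begin{equation}\label{e:lower}
\norm{x_k-p}\ge(1-r)^k\norm{x_0-p}\quad\forall k\in\Nbb.
\end{equation}
Consequently, every alternating projections sequence that eventually converges R-linearly with rate $c$ to a point of $C$ satisfies
\begin{equation}\label{e:nec}
(1-c)\dist(x_0,C)\le\dist(x_0,B).
\end{equation}
\end{propn}

\begin{proof}
Two applications of Lemma \ref{l:gap} give
\[
\dist(x_k,B)\le r\norm{x_k-p}\ \Longrightarrow\ \dist(b_k,A)\le r\norm{b_k-p}\ \Longrightarrow\ \dist(x_{k+1},B)\le r\norm{x_{k+1}-p},
\]
each implication being trivial if the point to be projected is $p$. So the first inequality holds for all $k$. By \eqref{e:proj} with $D=A$, $x=b_k$ and $y=x_k$,
\[
\norm{x_{k+1}-x_k}\le\norm{b_k-x_k}=\dist(x_k,B)\le r\norm{x_k-p}.
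\]
Hence $\norm{x_{k+1}-p}\ge(1-r)\norm{x_k-p}$, which proves \eqref{e:lower}.

For \eqref{e:nec} we may assume $x_0\notin C$, and we let $p$ be the limit. Taking $k$th roots in \eqref{e:lower} and letting $k\to\infty$ gives $c\ge1-r$, that is, $(1-c)\norm{x_0-p}\le\dist(x_0,B)$.
\end{proof}

The upper bound follows the classical Fej\'er argument; see \cite{BauBor93,HesLuk13} and \cite[Theorem 5.12]{BauCom11}. Since \eqref{e:sub} is assumed only on $A$, we need to transfer it to the points $b_k$ without loss in the constant. Lemma \ref{l:gap} does this too.

\begin{propn}[subtransversality implies linear convergence]\label{p:upper}
Let $U$ be $\Ebb$ or a ball centered in $C$. Let $c\in[0,1)$ and suppose that \eqref{e:sub} holds with $\kappa=1/\sqrt{1-c}$. Then every alternating projections sequence starting in $A\cap U$ is linearly monotone with respect to $C$ with constant $c$, and converges R-linearly with rate $c$ to a point of $C$.
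\end{propn}

\begin{proof}
The sequence stays in $A\cap U$ by \eqref{e:fejer}. To prove linear monotonicity at step $k$ we may assume $x_{k+1}\notin B$. With $p:=P_Cx_{k+1}$, Lemma \ref{l:gap} and \eqref{e:sub} give
\[
\dist(x_{k+1},B)\norm{b_k-p}\le\dist(b_k,A)\norm{x_{k+1}-p}\le\kappa\dist(b_k,A)\dist(x_{k+1},B),
\]
so $\dist(b_k,C)\le\kappa\dist(b_k,A)$. Since $c=1-\kappa^{-2}$, inequality \eqref{e:proj} with $y=P_Cx_k$ and with $y=P_Cb_k$ yields
\begin{align*}
\dist^2(b_k,C)&\le\dist^2(x_k,C)-\dist^2(x_k,B)\le c\dist^2(x_k,C),\\
\dist^2(x_{k+1},C)&\le\dist^2(b_k,C)-\dist^2(b_k,A)\le c\dist^2(b_k,C).
\end{align*}
Thus $\dist(x_{k+1},C)\le c\dist(x_k,C)$. Finally, \eqref{e:fejer} with $p=P_Cx_k$ shows that
\[
\norm{x_j-x_k}\le2\dist(x_k,C)\le2c^k\dist(x_0,C)\quad\forall j\ge k.
\]
So the sequence is Cauchy, its limit lies in $C$, and letting $j\to\infty$ gives the rate.
\end{proof}

\subsection{Necessary and sufficient conditions for linear convergence}

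The next two statements contain Theorems 5.4 and 5.5 of \cite{LTT}. The condition $c>1-\kappa^{-2}$ used there is written as $(1-c)\kappa^2<1$, which also makes sense for $\kappa=0$.

\begin{thm}[characterization of linear convergence: local version]\label{t:local}
Let $\xbar\in C$ and $c\in[0,1)$. Suppose that $\{A,B\}$ is subtransversal at $\xbar$ and $(1-c)\,\sr{\xbar}^2<1$. Then every alternating projections sequence starting near enough to $\xbar$ is linearly monotone with respect to $C$ with constant $c$, and converges R-linearly with rate $c$ to a point of $C$.

Conversely, suppose that every alternating projections sequence starting near enough to $\xbar$ converges R-linearly with rate $c$ to a point of $C$. Then $\{A,B\}$ is subtransversal at $\xbar$ and $\sr{\xbar}\le1/(1-c)$.
\end{thm}

\begin{proof}
In the first part $1/\sqrt{1-c}>\sr{\xbar}$, so Proposition \ref{p:upper} applies on some ball about $\xbar$. The converse is \eqref{e:nec}, applied to each $x_0\in A$ near $\xbar$.
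\end{proof}

The global version also needs the passage from local to global error bounds, which is known for convex sets \cite{Li97}. We include the standard argument along a segment.

\begin{thm}[characterization of linear convergence: global version]\label{t:global}
Let $c\in[0,1)$. Suppose that $\{A,B\}$ is subtransversal at each $p\in\bd C$ with $\sr{p}\le\kappa$, where $\kappa\ge0$ and $(1-c)\kappa^2\le1$. Then $\{A,B\}$ is globally subtransversal with constant $\kappa$, and every alternating projections sequence converges R-linearly with rate $c$ to a point of $C$.

Conversely, suppose that every alternating projections sequence eventually converges R-linearly with rate $c$ to a point of $C$. Then $\{A,B\}$ is globally subtransversal with constant $1/(1-c)$.
\end{thm}

\begin{proof}
Let $x\in A\setminus C$, $p:=P_Cx\in\bd C$ and $\kappa'>\kappa$. For small $t>0$ the point $y:=p+t(x-p)$ lies in $A$ and is close to $p$. The triangle inequality, subtransversality at $p$ and convexity of $\dist(\cdot,B)$ give, in this order,
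\[
t\dist(x,C)=\dist(x,C)-\norm{x-y}\le\dist(y,C)\le\kappa'\dist(y,B)\le\kappa't\dist(x,B).
\]
Dividing by $t$ and letting $\kappa'\downarrow\kappa$ proves \eqref{e:sub} with $U=\Ebb$. Since $\kappa\le1/\sqrt{1-c}$, Proposition \ref{p:upper} applies. The converse is \eqref{e:nec}, applied to each $x_0\in A$.
\end{proof}

\section{Application: the exact rate of convergence}\label{s:exact}

The main theorems are now proved, but their two directions do not match. The constant $1/\sqrt{1-c}$ gives the rate $c$, while the rate $c$ returns only the constant $1/(1-c)$. The loss disappears when the triangle inequality in Proposition \ref{p:lower} is replaced by the law of cosines.

\begin{propn}[asymptotic quotient of the errors]\label{p:exact}
In the setting of Proposition \ref{p:lower}, suppose that $r<1$. Then the quotients $\norm{x_{k+1}-p}/\norm{x_k-p}$ converge, and their limit is at least $1-r^2$.
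\end{propn}

\begin{proof}
Translate so that $p=0$, and put $z_{2k}:=x_k$ and $z_{2k+1}:=b_k$. By \eqref{e:lower} and \eqref{e:fejer}, no $z_k$ is zero. Let $\theta_k$ be the angle between $z_k$ and $z_{k+1}$, and set
\[
q_k:=\frac{\norm{z_{k+1}}}{\norm{z_k}},\qquad r_k:=\frac{\norm{z_{k+1}-z_k}}{\norm{z_k}},
\]
so that $r_0=r$. The law of cosines reads
\begin{equation}\label{e:cos}
r_k^2=1-2q_k\cos\theta_k+q_k^2=\sin^2\theta_k+(\cos\theta_k-q_k)^2.
\end{equation}
By \eqref{e:proj} we have $q_k^2+r_k^2\le1$, and hence $0<q_k\le\cos\theta_k$. The foot $(q_k\cos\theta_k)z_k$ of the perpendicular from $z_{k+1}$ to the line $\Rbb z_k$ therefore lies on the segment $[0,z_k]$. Since $z_{k+2}$ is the projection of $z_{k+1}$ onto a set containing this segment, $\norm{z_{k+2}-z_{k+1}}\le\norm{z_{k+1}}\sin\theta_k$. Together with \eqref{e:cos} this gives
\[
r_{k+1}\le\sin\theta_k\le r_k\quad\forall k\in\Nbb.
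\]
So $r_k$ and $\sin\theta_k$ have a common limit $\rho\le r$. Then \eqref{e:cos} forces $\cos\theta_k-q_k\to0$, whence $q_k\to\sqrt{1-\rho^2}$ and $q_{2k}q_{2k+1}\to1-\rho^2\ge1-r^2$.
\end{proof}

\begin{cor}[optimal constants]\label{c:exact}
The converse parts of Theorems \ref{t:local} and \ref{t:global} hold with $1/\sqrt{1-c}$ in place of $1/(1-c)$. In particular:
\begin{enumerate}
\item[(i)] For $c\in[0,1)$, all alternating projections sequences converge R-linearly with rate $c$ to points of $C$ if and only if $\{A,B\}$ is globally subtransversal with constant $1/\sqrt{1-c}$.
\item[(ii)] If $\{A,B\}$ is subtransversal at $\xbar\in C$, then the infimum of the R-linear rates valid for all sequences starting in some neighborhood of $\xbar$ equals $1-\max\{1,\sr{\xbar}\}^{-2}$.
\end{enumerate}
\end{cor}

\begin{proof}
Suppose that the sequence starting at $x_0\in A\setminus C$ eventually converges R-linearly with rate $c$ to $p\in C$, and let $r$ be as in Proposition \ref{p:lower}. We claim that $c\ge1-r^2$. This is clear if $r=1$. If $r<1$, then $\norm{x_k-p}^{1/k}$ has the same limit as the quotients in Proposition \ref{p:exact}, and this limit is at most $c$. The claim follows, and so
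\[
\sqrt{1-c}\,\dist(x_0,C)\le r\norm{x_0-p}=\dist(x_0,B).
\]
Using this in place of \eqref{e:nec} proves the first assertion. Statements (i) and (ii) follow on combining it with Proposition \ref{p:upper} and Theorem \ref{t:local}, respectively.
\end{proof}

For two subspaces the exact rate is classical: it is the squared cosine of the Friedrichs angle \cite{Aro50,KayWei88}. We are not aware of an earlier statement of Corollary \ref{c:exact} for general convex sets. The simplest case already shows that the constant cannot be lowered.

\begin{eg}[two lines]
Let $A$ and $B$ be lines through the origin of $\Rbb^2$ meeting at an angle $\theta\in(0,\pi/2]$. Then $\norm{x_k}=c^k\norm{x_0}$ with $c=\cos^2\theta$, and $\sr{0}=1/\sin\theta=1/\sqrt{1-c}$.
\end{eg}

\end{document}
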